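# The Computational Price of Hearing Only One Side

Claude

*Autonomous unpublished manuscript*

## Abstract

Under one-sided feedback, a learner sees the outcome of an example only if it accepts that example. For generalized linear models, Jiang, Jiang and Pacchiano gave an efficient deterministic learner with loss of order $\kappa\sqrt T$, where $\kappa$ is the ratio of the largest to the smallest slope of the link. This factor can be exponentially large, and a learner with unlimited time does not need it. We determine how much of it a polynomial-time learner must pay. Assuming that Learning With Errors is hard, and up to factors $\mathrm{poly}(d)\,T^{o(1)}$, the optimal loss is $\min\{\sqrt{\kappa T},T^{2/3}\}$ for randomized learners and $\min\{\kappa\sqrt T,T\}$ for deterministic ones. The missing labels are responsible for this price: we also give an efficient algorithm with loss of order $\sqrt T$ for every $\kappa$ when all labels are revealed. The lower bounds hold in exactly specified models. They also show that the slow rate of GLM-tron is optimal for polynomial-time regression.

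## 1 INTRODUCTION

A lender finds out whether an applicant repays only by granting the loan. Hiring, parole and recommendation decisions have the same structure. In each case the decision maker pays for its training labels by accepting applicants that it expects to be bad.

Jiang, Jiang and Pacchiano [20] studied this problem for generalized linear models (GLMs). They bounded the loss of a passive learner, which trains once, by order $T^{2/3}$, and showed that greedy retraining can have linear loss. They then gave a deterministic adaptive algorithm with loss $\widetilde O(\kappa d\sqrt T)$, where $\kappa$ measures how flat the link can become. For sigmoidal links, $\kappa$ is exponential in the norm of the parameter. So the adaptive guarantee is weakest when the features are most predictive.

This factor has no statistical cause. With exponential time, loss $\widetilde O(\sqrt{dT})$ is attainable for every $\kappa$ [15]. The question is therefore whether an efficient algorithm can keep the advantage of adaptivity once the link flattens. We show that it cannot, and we find the optimal rate for every $\kappa$.

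| Learner | Optimal loss | Upper bound | Lower bound |
|---|---|---|---|
| Unlimited time | $\sqrt T$ | [15] (bounded labels) | standard |
| Efficient, sees all labels | $\sqrt T$ | Theorem 4 | standard |
| Efficient, randomized | $\min\{\sqrt{\kappa T},\,T^{2/3}\}$ | Proposition 2, Theorem 5 | Theorem 1 |
| Efficient, deterministic | $\min\{\kappa\sqrt T,\,T\}$ | [20], Proposition 2 | Theorem 3 |

The table omits factors $\mathrm{poly}(d)\,T^{o(1)}$. The last two lower bounds assume only the polynomial hardness of Learning With Errors (LWE). The paper proceeds as follows.

- In Section 4, we prove the lower bound for all efficient learners, with i.i.d. features from a known distribution. The $T^{2/3}$ barrier already appears in logistic regression with one percent of the labels flipped.
- In Section 5, we show that efficient deterministic learners must pay the full factor $\kappa$. The dependence on $\kappa$ and $T$ obtained in [20] is therefore optimal among such learners.
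- In Section 6, we give matching algorithms. The main one is an online regression method whose cumulative absolute error is $\widetilde O(d^{5/2}\sqrt T)$ for every monotone Lipschitz link.

It follows that for $\kappa\ge T^{1/3}$ and i.i.d. data, passive learning is optimal among efficient methods.

## 2 RELATED WORK

One-sided feedback goes back to the apple tasting model of Helmbold, Littlestone and Long [18]. Raman et al. [23] determined its minimax rates for binary classes, and Chase and Mehalel [7] studied deterministic learners. These rates do not account for running time. Golowich, Moitra and Rohatgi [16] used a cryptographic assumption to separate exploration from regression in reinforcement learning.

The factor $\kappa$ comes from the GLM bandit analysis of Filippi et al. [12]. For Bernoulli logistic rewards it can be moved to lower-order terms [11, 2, 4]. With few actions it can be removed efficiently by randomization and improper regression [13, 14]. These results use the fact that the noise vanishes where the logistic link is flat, which the additive-noise model of [12, 20] does not guarantee. For that model, the best efficient bounds we know are those of Foster and Rakhlin [15]: $\widetilde O(\kappa\sqrt{dT})$, and $O(T^{3/4})$ through an online form of GLM-tron [21]. We improve the exponent of $\kappa$ in the first and of $T$ in the second, and show that both new exponents are optimal.

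The closest earlier lower bound is that of Diakonikolas et al. [8]. They found a quadratic gap between statistical and efficient sample complexity for halfspaces with random classification noise, for statistical query and low-degree algorithms. Our bounds rest on a gap of this kind, which we derive from LWE for all polynomial-time algorithms. Earlier lattice-based hardness results concern intersections of halfspaces [22], Massart noise [9] and agnostic learning [25]. They do not apply to a well-specified GLM, which is learnable in polynomial time. We borrow the quadratic feature map from [22], and the collision calculation from the leftover hash lemma [19]. Decomposing LWE samples into ones with small entries also appears in [6].

## 3 PROBLEM SETUP

We use the model of [20] with batch size one and unit normalization. In round $t\le T$ the learner sees $x_t\in\mathbb R^d$ and chooses $a_t\in\{0,1\}$. It observes $y_t$ only if $a_t=1$. The features may depend on the past, and we assume $2\le d\le T$ and $T\ge3$.

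**Assumption 1 (GLM).** We have $y_t=\mu(x_t^\top\beta^*)+\epsilon_t$. The known link $\mu:[-1,1]\to[-1,1]$ is continuously differentiable, with $1/\kappa\le\mu'\le1$. We allow $\kappa=\infty$.

**Assumption 2 (Norms).** We have $\|x_t\|_2\le1$ and $\|\beta^*\|_2\le1$.

**Assumption 3 (Noise).** Given the past, $x_t$ and the learner's coins, $\mathbb E\,e^{u\epsilon_t}\le e^{u^2/2}$ for all real $u$.

In the notation of [20], $\kappa=L/\eta$.

**Definition 1 (One-Sided Loss [20]).** For a known cutoff $c\in[-1,1]$,
$$R_T=\sum_{t=1}^T|\mu(x_t^\top\beta^*)-c|\cdot\mathbf 1\big\{a_t\ne\mathbf 1\{\mu(x_t^\top\beta^*)>c\}\big\}.$$

A learner knows $T$, $\kappa$ and $c$, and can evaluate $\mu$. It is *efficient* if its running time is polynomial in $d$, $T$ and the bit length of its inputs. As is customary, we describe our algorithms in real arithmetic. The following assumption is used only for lower bounds.

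**Assumption 4 (LWE).** Let $\chi$ be the law of an $\mathcal N(0,n)$ variable, rounded to an integer and conditioned to lie in $[-n,n]$. Fix any integers $K\ge3$ and $C\ge1$, and let $q$ be the least prime above $n^K$. For all large $n$, no randomized circuit of size $n^C$ distinguishes the following with advantage $n^{-C}$:

- independent samples $(a,\ a^\top s+e \bmod q)$, where $a$ is uniform in $\mathbb Z_q^n$, $e\sim\chi$, and the secret $s\sim\chi^n$ is common to all samples;
- independent uniform samples from $\mathbb Z_q^{n+1}$.

*Remark.* This is decisional LWE with polynomial modulus, in the normal form of [3]. By Regev's theorem [24], it follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors.

## 4 EFFICIENT LEARNERS MUST PAY FOR A FLAT LINK

Suppose that a fraction $p$ of applicants are good, and that the rest lie on a flat part of the link below the cutoff. An exhaustive search over parameters finds the good group with about $d/p$ labels. We construct a population for which an efficient learner needs about $1/p^2$ labels. Each label costs a bad loan, so the learner loses about $\min\{pT,1/p^2\}$. This equals $T^{2/3}$ at $p=T^{-1/3}$.

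In the construction, an applicant is an integer matrix $W$ with $r$ rows and entries of size at most $H$. The applicant is good when $Ws=0$, which happens with probability roughly $H^{-r}$. This is a GLM because $\|Ws\|^2$ is linear in $W^\top W$.

The difficulty is to produce labels without knowing $s$. We draw a uniform $\omega\in\mathbb Z_q^r$ and express an LWE sample $(a,b)$ in the form $a=W^\top\omega$. Then
$$b=\omega^\top Ws+e \pmod q,$$
which is small if $W$ is good and uniform otherwise. Thus $b$ serves as a noisy label. The procedure fails for only about an $H^{-r}$ fraction of the vectors $\omega$. Hence every simulated label has the correct conditional mean up to an error of roughly $p$. Noticing that error takes about $1/p^2$ labels, and unlabeled applicants do not help.

**Theorem 1 (Lower Bound for Efficient Learners).** *Under Assumption 4, fix $\delta\in(0,1)$ and an efficient, possibly randomized, learner. For all large $T$ and every integer $2\le\kappa\le T$, there is an instance satisfying Assumptions 1–3 with $d\le T^\delta$ on which*
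$$\mathbb E R_T\ge T^{-\delta}\min\{\sqrt{\kappa T},\,T^{2/3}\}.$$
*Its labels are binary, and its features are i.i.d. from a distribution known to the learner.*

Since $\delta$ is arbitrary, no polynomial dependence on $d$ can buy a better exponent. The link in Theorem 1 is chosen to suit $\kappa$ and $T$. The barrier $T^{2/3}$ also holds for a fixed, familiar link.

**Theorem 2 (Logistic Model with Flipped Labels).** *Under Assumption 4, fix $\nu\in(0,1/2)$, $\delta\in(0,1)$ and an efficient learner. Let labels in $\{\pm1\}$ follow the logistic model and then be flipped with probability $\nu$, so that $\mu(z)=(1-2\nu)\tanh(z/2)$. Let $c=0$. For all large $T$ there is an i.i.d. instance with $\|x_t\|_2\le1$ and $d,\|\beta^*\|_2\le T^\delta$ on which $\mathbb ER_T\ge T^{2/3-\delta}$.*

The same construction applies to ordinary supervised regression.

**Proposition 1 (Slow Rates Are Necessary).** *Under Assumption 4, fix $\delta\in(0,1)$. Consider a polynomial-time algorithm that maps $T$ labeled i.i.d. examples to a polynomial-time computable predictor $f$. For all large $T$ and every integer $2\le\kappa\le T$, some instance satisfying Assumptions 1–3 with $d\le T^\delta$ has*
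$$\mathbb E\big(f(x)-\mu(x^\top\beta^*)\big)^2\ge T^{-\delta}\min\{\kappa/T,\ T^{-1/2}\}.$$

The statistical rate here is $\widetilde O(d/T)$. GLM-tron attains $\widetilde O(T^{-1/2})$ for bounded labels [21], and averaging the predictors of Lemma 4 gives $\widetilde O(\kappa d/T)$. So Proposition 1 is also tight. The proofs for this section are in Appendices A and B.

## 5 DETERMINISTIC LEARNERS PAY THE FULL FACTOR

Against a deterministic learner, the good applicants need not be rare. Whenever $b$ is large, the procedure of Section 4 has produced an applicant who is certainly bad. Under LWE, an efficient rule cannot distinguish these applicants from the general population.

Each round therefore presents a dilemma. A rule that accepts a noticeable share of the population also accepts some applicant known to be bad. A rule that accepts almost nobody rejects most good applicants. The environment can foresee a deterministic decision, so it can exploit whichever case holds. No good applicant is ever labeled, and the learner can learn only from the slope $1/\kappa$ of the link among the bad ones.

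**Theorem 3 (Lower Bound for Deterministic Learners).** *Under Assumption 4, fix $\delta\in(0,1)$ and an efficient deterministic learner. For all large $T$ and every integer $2\le\kappa\le T$, there is an instance satisfying Assumptions 1–3 with $d\le T^\delta$ on which*
$$\mathbb ER_T\ge T^{-\delta}\min\{\kappa\sqrt T,\,T\}.$$
*Its labels are binary, and its features are chosen adaptively in polynomial time.*

The proof is in Appendix C.

## 6 MATCHING ALGORITHMS

For moderate $\kappa$, known tools suffice. We combine the online Newton step [17, 15] with either inverse gap weighting [1, 15] or the optimistic rule of [20].

> **Algorithm 1 (Newton Learner).** Set $\beta_1=0$, $A_1=I$, $\Gamma=40\kappa d\log^2T$ and $\gamma=\sqrt{\Gamma/T}$. In round $t$:
>
> 1. Compute $\hat y_t=\mu(x_t^\top\beta_t)$.
> 2. *Randomized rule:* accept with probability $\gamma/\max\{\gamma,\ c-\hat y_t\}$. *Deterministic rule:* accept if $\hat y_t+\sqrt{\Gamma\,x_t^\top A_t^{-1}x_t}>c$.
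> 3. After a rejection, change nothing. After an acceptance, set $A_{t+1}=A_t+x_tx_t^\top/\kappa$. Let $\beta_{t+1}$ be the projection of $\beta_t+(y_t-\hat y_t)A_{t+1}^{-1}x_t$ onto the unit ball in the norm $\|\cdot\|_{A_{t+1}}$.

**Proposition 2 (Bound for Algorithm 1).** *Under Assumptions 1–3 with $\kappa<\infty$, the randomized rule has $\mathbb ER_T=O(\sqrt{\kappa dT}\log T)$. The deterministic rule has $\mathbb ER_T=O(\kappa d\sqrt T\log^{3/2}T)$.*

For large $\kappa$, Proposition 1 rules out a better bound on squared error, so we control absolute error directly. We keep an ellipsoid that contains $\beta^*$ and run SGD in its coordinates. This controls the errors that are visible at the scale of the ellipsoid. Errors at a finer scale matter only where the link is steep near the current prediction. Rounds of that kind confine $\beta^*$ to a thin slab, so after enough of them we can shrink the ellipsoid. Alternating first-order steps with rescaling is an idea from the perceptron literature [5, 10].

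> **Algorithm 2 (Rescaled SGD for $m\le T$ Labeled Rounds).** Extend $\mu$ continuously by constants outside $[-1,1]$. Set $D=20d^{3/2}$, $\Lambda=15\sqrt m\log T$, $\bar\beta=0$, $Q=2I$ and $u=0$. Start an empty phase. In round $t$:
>
> 1. Compute $\hat z_t=x_t^\top(\bar\beta+Qu)$, $\sigma_t=\|Q^\top x_t\|_2$ and $\mu_t^\pm=\mu(\hat z_t\pm\sigma_t/D)$. Predict $\hat y_t=(\mu_t^++\mu_t^-)/2$.
> 2. If $\sigma_t<1/T$, go to the next round. Otherwise add $t$ to the phase, and record $u_t=u$, $\bar x_t=Q^\top x_t/\sigma_t$ and $w_t=\mu_t^+-\mu_t^-$.
> 3. Replace $u$ by the Euclidean projection of $u+(y_t-\hat y_t)\bar x_t/\sqrt m$ onto the unit ball.
> 4. Let $S=\sum_iw_i$, where sums run over the phase. If $S\ge D\Lambda$, let $\lambda$ be the top eigenvalue of $S^{-1}\sum_iw_i\bar x_i\bar x_i^\top$, with unit eigenvector $v$. Put $g=(\lambda S)^{-1}\sum_iw_i(v^\top\bar x_i)(\bar x_i^\top u_i)$ and update
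> $$\bar\beta\leftarrow\bar\beta+gQv,\qquad Q\leftarrow Q\Big(\tfrac14vv^\top+\sqrt{\tfrac d{d-1}}\,(I-vv^\top)\Big).$$
> Then reset $u=0$ and start a new phase.

**Theorem 4 (Guarantee for Algorithm 2).** *Under Assumptions 1–3 and for every $\kappa\le\infty$, with probability at least $1-4/T$,*
$$\sum_{t=1}^m|\hat y_t-\mu(x_t^\top\beta^*)|=O\big(d^{5/2}\sqrt m\log^2T\big).$$

Accepting when $\hat y_t>c$ costs at most $|\hat y_t-\mu(x_t^\top\beta^*)|$. This gives the second row of the table.

Under one-sided feedback, we explore independently in each round with probability $\alpha=\min\{1,d^{5/3}T^{-1/3}\}$. On an exploration round we accept and pass the example to Algorithm 2, run with $m=\min\{T,\lceil2\alpha T\rceil\}$. On any other round we perform only Step 1 and accept if $\hat y_t>c$.

**Theorem 5 (One-Sided Learning for Every Link).** *Under Assumptions 1–3 and for every $\kappa\le\infty$, this efficient learner has $\mathbb ER_T=O(d^{5/3}T^{2/3}\log^2T)$.*

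*Remark.* For i.i.d. features, a passive learner attains the same bound. It runs Algorithm 2 on the first $m$ applicants and then thresholds the average of the $m$ prediction functions. By Theorem 4 and convexity, this average has expected absolute error $O(d^{5/2}m^{-1/2}\log^2T)$.

The proofs for this section are in Appendix D.

## 7 DISCUSSION

A flat link leaves the optimal exponent unchanged if the learner has either unlimited time or all the labels. A learner with neither pays a factor $\sqrt\kappa$, until it is no better than a passive learner. If it also forgoes randomization, it pays $\kappa$, until its loss is essentially linear.

Our bounds do not determine the polynomial dependence on $d$, which remains open. They are also worst-case over links and noise, and the Bernoulli logistic model shows that particular combinations can be easier. It would be useful to know exactly which combinations permit an efficient $\sqrt T$ rate.

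## A The Hard Instances

Throughout Appendices A–C, fix an integer $K\ge15/\delta$ and put
$$n=\lceil T^{1/K^2}\rceil,\qquad H=n^K.$$
Let $q$ be the least prime above $n^2H=n^{K+2}$, so that $q\le2n^2H$. We have $T\le n^{K^2}$, $H\ge T^{1/K}$ and $H^{14}=o(T^\delta)$. In particular, running an efficient learner takes time $\mathrm{poly}(n)$. All asymptotic statements are for $T\to\infty$, uniformly in $\kappa$.

For an integer $4\le r\le K$, let $\mathcal W$ be the law of an $r\times n$ matrix with independent entries. Each entry is the difference of two independent uniform elements of $\{1,\dots,H\}$. Put
$$p=(n^2H)^{-r},\qquad \zeta=H^{3-r}.$$

**Lemma 1 (Mass of the Kernel).** *For every integer vector $s\in[-n,n]^n$, we have $\mathbb P_{W\sim\mathcal W}(Ws=0)\ge p$.*

*Proof.* A row of $W$ has the form $U-U'$, with $U,U'$ independent and uniform on $\{1,\dots,H\}^n$. The variable $U^\top s$ takes at most $(H-1)\|s\|_1+1\le n^2H$ values. By Cauchy–Schwarz, it equals its independent copy with probability at least $1/(n^2H)$. The rows are independent. ∎

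**Lemma 2 (Sampler).** *There are a number $\pi=1-o(1)$ and a procedure, running in expected time $\mathrm{poly}(n)$ per output, with the following properties. Given samples of either kind in Assumption 4, it outputs i.i.d. pairs $(W,h)$ with $W\sim\mathcal W$ and $h\in\{0,1\}$.*

1. *On uniform samples, $h$ is independent of $W$ and $\mathbb P(h=1)=\pi$.*
2. *On LWE samples with secret $s$, we have $h=0$ whenever $Ws=0$. Whenever $Ws\ne0$, we have $|\mathbb P(h=1\mid W)-\pi|\le\zeta$.*

*Proof.* Let $w,w'$ be independent copies of a column of $W$. For $\omega\in\mathbb Z_q^r$, let $P_\omega$ be the law of $\omega^\top w\bmod q$. Distinct columns remain distinct modulo the prime $q$, and $\mathbb P(w=w')\le H^{-r}$. Hence, for uniform $\omega$,
$$\mathbb E_\omega\sum_{j\in\mathbb Z_q}\big(P_\omega(j)-1/q\big)^2=\mathbb P\big(\omega^\top(w-w')\equiv0\big)-1/q\le H^{-r}.$$
Call $\omega$ *regular* if $P_\omega(j)\le(1+1/n)/q$ for all $j$. By Markov's inequality, the probability $\zeta_0$ that $\omega$ is not regular satisfies
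$$\zeta_0\le n^2q^2H^{-r}\le4n^6H^{2-r}\le\zeta.$$

The procedure first draws a uniform $\omega$. If $\omega$ is not regular, it outputs a fresh $W\sim\mathcal W$ and $h=0$. Otherwise it takes three steps.

- It reads samples $(a,b)$ until one is kept. A sample is kept with probability $\frac13\prod_{j=1}^nqP_\omega(a_j)$. This number is at most $(1+1/n)^n/3<1$, and its mean over $a$ is $1/3$.
- Independently for each $j$, it draws column $j$ of $W$ from the law of $w$ conditioned on $\omega^\top w\equiv a_j$.
- It sets $h=1$ exactly when $b$ is not congruent to an integer in $[-n,n]$.

Since $r\le K$, all the required laws can be tabulated in polynomial time.

For regular $\omega$, the kept vector $a$ has law $P_\omega^{\otimes n}$. Hence $W\sim\mathcal W$ conditionally on every $\omega$, regular or not. So $W$ and $\omega$ are independent. Moreover, neither the selection of the sample nor the choice of $W$ uses $b$.

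Put $\pi'=1-(2n+1)/q$ and $\pi=(1-\zeta_0)\pi'$. On uniform samples, $b$ is uniform and independent of $(\omega,W)$, which proves the first claim.

On LWE samples and for regular $\omega$, we have $b\equiv\omega^\top Ws+e$, with $e\sim\chi$ independent of $(\omega,W)$. If $Ws=0$, then $h=0$. Otherwise $Ws\not\equiv0\pmod q$, because its entries have absolute value less than $n^2H$. Given $W$, the variable $\omega^\top Ws+e$ is then uniform modulo $q$ when $\omega$ is uniform. Discarding the irregular $\omega$ shows that $\mathbb P(h=1\mid W)\in[\pi'-\zeta,\pi']$. This interval also contains $\pi$. ∎

To obtain a circuit, we truncate the rejection sampling and round all sampling probabilities to polynomially many bits. This changes each experiment below by $2^{-\Omega(n)}$ in total variation, which we absorb into the distinguishing advantage.

**Features and parameters.** Let $d=n^2+1\le T^\delta$ and $c=0$. For $\tau>0$, put $\theta=\tau H^3$ and
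$$x(W)=\frac12\Big(1,\ \frac{\mathrm{vec}(W^\top W)}{rnH^2}\Big),\qquad \beta_s=2\tau\big(1,\ -2rnH^2\,\mathrm{vec}(ss^\top)\big),\qquad\beta_\varnothing=(-2\tau,0).$$
Then $\|x(W)\|_2\le1$. For large $n$, both parameters have norm at most $2\tau(1+2rn^4H^2)\le\theta$. Also,
$$x(W)^\top\beta_s=\tau(1-2\|Ws\|_2^2),\qquad x(W)^\top\beta_\varnothing=-\tau.$$

Let $\mu$ be an odd increasing link with $\mu(\theta)\le1-2\nu$, for a constant $\nu>0$. Labels take values $\pm1$ with the mean prescribed by the GLM, so Assumption 3 holds by Hoeffding's lemma. Put
$$\Delta=\mu(\tau),\qquad\xi=\mu(\theta)-\mu(\tau).$$
Under $\beta_\varnothing$, every applicant has mean $-\Delta$. Under $\beta_s$, the mean is $\Delta$ if $Ws=0$, and it lies in $[-\Delta-\xi,-\Delta]$ otherwise.

For laws on $\{\pm1\}$ with means $u$ and $v$, bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}(u\,\|\,v)\le\frac{(u-v)^2}{1-v^2}.\tag{1}$$

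**A link of prescribed flatness.** Let $\psi(u)=(3u-u^3)/2$ on $[-1,1]$, and $\psi(u)=\mathrm{sign}(u)$ elsewhere. For an integer $2\le k\le\kappa$ and $\theta\le1$, define
$$\mu(z)=z/k+(\tau/3)\,\psi(z/\tau).\tag{2}$$
This link is continuously differentiable, with $1/k\le\mu'\le1$ and $|\mu|\le2/3$ on $[-1,1]$. Hence Assumptions 1 and 2 hold, and
$$\frac{\theta}{3H^3}\le\Delta\le\theta,\qquad\xi\le\frac\theta k.\tag{3}$$
When we specify $\theta$ for this link, we round it down to a power of two, so that $\mu$ has a short rational description.

**Choice of $r$.** For $2\le k\le\sqrt T$, put $r(k)=3+\lceil\log k/\log H\rceil$. With $r=r(k)$ we have $4\le r\le4+K/2$, so $n^{2r}\le H^2$. We also have $kH^3\le H^r\le kH^4$. Therefore
$$\zeta\le\frac1k,\qquad\frac1{kH^6}\le p\le\frac1{kH^3}.\tag{4}$$

## B Proofs for Section 4

**Lemma 3 (Two-Point Bound).** *Fix an efficient learner, and let the features be $x(W_t)$ with $W_t\sim\mathcal W$ i.i.d. Put $N=\lfloor pT/4\rfloor$, and suppose that $N\ge n$ and $N(\Delta\zeta+\xi)^2\le1/n$. For large $T$, the learner has $\mathbb ER_T\ge N\Delta/4$ under $\beta_\varnothing$ or under some $\beta_s$.*

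*Proof.* Given samples of either kind, simulate the learner as follows. In round $t$, draw $(W_t,h_t)$ from Lemma 2 and present $x(W_t)$. If it is accepted, return a label in $\{\pm1\}$ with mean $\Delta(1-2h_t/\pi)$. This is a valid mean for large $n$, because $\Delta\le1-2\nu$ and $\pi\to1$. Let $F$ be the event that at least $N$ applicants are accepted.

On uniform samples, the label has mean $-\Delta$ given $W_t$ and the past. The learner's view therefore has the law $\mathbb P_\varnothing$ of the true instance $\beta_\varnothing$. Let $\widetilde{\mathbb P}_s$ be its law on LWE samples with secret $s$. Assumption 4 gives
$$\mathbb E_s\widetilde{\mathbb P}_s(F)\le\mathbb P_\varnothing(F)+o(1).\tag{5}$$

Next compare $\widetilde{\mathbb P}_s$ with the law $\mathbb P_s$ of the true instance $\beta_s$. The features have the same law in both. By Lemma 2, the conditional label means agree when $W_ts=0$. Otherwise they differ by at most $2\Delta\zeta/\pi+\xi\le3(\Delta\zeta+\xi)$.

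Stop both transcripts at the $N$th acceptance, or at time $T$ if it does not occur. The stopped transcript determines $F$ and contains at most $N$ labels. By (1) and the chain rule, the relative entropy between the stopped laws is at most
$$\frac{9N(\Delta\zeta+\xi)^2}{2\nu}=O(1/n).$$
Pinsker's inequality now gives, uniformly in $s$,
$$\mathbb P_s(F)\le\widetilde{\mathbb P}_s(F)+o(1).\tag{6}$$

If $\mathbb P_\varnothing(F)\ge1/2$, then the expected loss under $\beta_\varnothing$ is at least $N\Delta/2$. Otherwise, (5) and (6) give an $s$ with $\mathbb P_s(F)\le0.6$. By Lemma 1, the number of rounds with $W_ts=0$ is binomial with mean at least $4N$. It is at least $2N$ with probability $1-o(1)$. So with probability at least $1/4$, the learner rejects at least $N$ good applicants. Each costs $\Delta$. ∎

*Proof of Theorem 1.* Take $k=\min\{\kappa,\lfloor T^{1/3}\rfloor\}$, $r=r(k)$, and the link (2) with $\theta=\sqrt{k^3/T}\le1$. By (4), $N=\Omega(T^{2/3}/H^6)$, which exceeds $n$ for large $T$. By (3) and (4),
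$$N(\Delta\zeta+\xi)^2\le\frac{pT}4\Big(\frac{2\theta}k\Big)^2\le pk\le H^{-3}.$$
Lemma 3 therefore gives an instance with
$$\mathbb ER_T=\Omega\Big(\frac T{kH^6}\cdot\frac\theta{H^3}\Big)=\Omega\Big(\frac{\sqrt{kT}}{H^9}\Big).$$
The claim follows because $H^9=o(T^\delta)$. ∎

*Proof of Theorem 2.* Take $k=\lfloor T^{1/3}\rfloor$, $r=r(k)$ and $\tau=\lceil\log T\rceil$, with the link in the statement. The parameter norm is at most $\theta=\tau H^3\le T^\delta$. We have $\Delta=\Omega(1)$ and $\xi\le2e^{-\tau}\le2/T$. Hence
$$N(\Delta\zeta+\xi)^2=O(pT/k^2)=O(H^{-3}).$$
As before $N\ge n$, so Lemma 3 gives $\mathbb ER_T=\Omega(T^{2/3}/H^6)$. ∎

*Proof of Proposition 1.* Take $k=\min\{\kappa,\lfloor\sqrt T\rfloor\}$, $r=r(k)$, and the link (2) with $\theta=k/(H\sqrt T)$. Simulate all $T$ labels as in Lemma 3 and run the algorithm to obtain $f$. Then draw $J=\lceil4n/p\rceil$ fresh features. Let $F$ be the event that $f$ is positive on at least $n$ of them.

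This experiment takes polynomial time, so (5) holds. Since $T(\Delta\zeta+\xi)^2\le4/H^2$, (6) holds as well.

If $\mathbb P_\varnothing(F)\ge1/2$, then under $\beta_\varnothing$ the expected number of sign errors among the fresh points is at least $n/2$. Otherwise, some $s$ has $\mathbb P_s(F)\le0.6$. With probability $1-o(1)$, at least $2n$ fresh points satisfy $Ws=0$. So under $\beta_s$ the expected number of sign errors is at least $n/4$.

A sign error has squared error at least $\Delta^2$. In either case, some instance has risk at least
$$\frac{n\Delta^2}{4J}=\Omega(p\Delta^2)=\Omega\Big(\frac k{TH^{14}}\Big).\qquad∎$$

## C Proof for Section 5

*Proof of Theorem 3.* Take $r=4$, so that $p\ge H^{-5}$. Let $k=\min\{\kappa,\lfloor\sqrt T\rfloor\}$ and $J=\lceil8/p\rceil$. Use the link (2) with $\theta=pk/(8\sqrt T)$.

*The environment.* In each round it draws $J$ pairs $(W^i,h^i)$ from Lemma 2, and one independent matrix $W\sim\mathcal W$. By running copies of the learner from its current state, it finds which of these applicants would be accepted. It then takes the first applicable action.

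1. If some $x(W^i)$ with $h^i=1$ would be accepted, it presents the first such applicant.
2. If $x(W)$ would be rejected, it presents $x(W)$.
3. Otherwise it presents the zero vector.

Let $E_t$ be the event that the third action is taken in round $t$.

*Simulated labels.* First suppose that labels have mean $-\Delta$ under the first action and mean $0$ under the third. The second action never requires a label. This experiment runs in polynomial time, without knowledge of $s$.

Consider uniform samples. Given the past, let $u$ be the probability that the current rule accepts a draw from $\mathcal W$. By Lemma 2,
$$\mathbb P(E_t\mid\text{past})=u(1-\pi u)^J\le\frac1{\pi J}\le\frac p4.$$
Apply Assumption 4 to the test that picks a uniform $t\le T$ and reports whether $E_t$ occurred. Since $1/p$ is polynomial in $n$, its advantage is at most $p/8$. So there is a secret $s$ for which, on LWE samples,
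$$\frac1T\sum_{t=1}^T\mathbb P(E_t)\le\frac{3p}8.$$

Fix this $s$, and count mistakes relative to $\beta_s$. The first action always causes a mistake, because $h^i=1$ implies $W^is\ne0$. The second causes a mistake whenever $Ws=0$. Thus a mistake occurs whenever $Ws=0$ and $E_t$ fails. By Lemma 1, the expected fraction of rounds with a mistake is at least $5p/8$.

*True labels.* Now let the same environment generate its own LWE samples with secret $s$, and let the labels follow the GLM with parameter $\beta_s$. This is a valid instance. Each label mean changes by at most $\xi$. By (1), the relative entropy between the two full transcripts, including the environment's draws, is at most $2T\xi^2$. Their total variation distance is therefore at most
$$\xi\sqrt T\le\theta\sqrt T/k\le p/8.$$
So the expected fraction of mistakes is still at least $p/2$. Each mistake costs at least $\Delta$, and (3) gives
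$$\mathbb ER_T\ge\frac{pT\Delta}2=\Omega\Big(\frac{p^2k\sqrt T}{H^3}\Big)=\Omega\Big(\frac{k\sqrt T}{H^{13}}\Big).\qquad∎$$

## D Proofs for Section 6

Write $\rho_t=\mu(x_t^\top\beta^*)-\hat y_t$, so that $y_t-\hat y_t=\rho_t+\epsilon_t$ and $|\rho_t|\le2$. With probability at least $1-2/T$, every round has $|\epsilon_t|\le2\sqrt{\log T}$, and hence
$$(y_t-\hat y_t)^2\le16\log T.\tag{7}$$

### D.1 Algorithm 1

**Lemma 4 (Newton Step).** *Let $\Phi_t=\|\beta_t-\beta^*\|_{A_t}^2$. Under any acceptance rule, with probability at least $1-3/T$, for all $t\le T$,*
$$\Phi_{t+1}+\frac12\sum_{i\le t}a_i\rho_i^2\le\Gamma.$$

*Proof.* Put $e_t=x_t^\top(\beta^*-\beta_t)$. The slope bounds give $\rho_te_t\ge e_t^2/\kappa$ and $\rho_te_t\ge\rho_t^2$. Projection does not increase the distance to $\beta^*$. So on an accepted round,
$$\Phi_{t+1}\le\Phi_t+e_t^2/\kappa-2(\rho_t+\epsilon_t)e_t+(y_t-\hat y_t)^2\,x_t^\top A_{t+1}^{-1}x_t.$$

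Apply Ville's inequality to the exponential supermartingale given by Assumption 3, with parameter $1/(2\kappa)$. With probability at least $1-1/T$, for all $t$,
$$-2\sum_{i\le t}a_i\epsilon_ie_i\le\frac1{2\kappa}\sum_{i\le t}a_ie_i^2+4\kappa\log T.$$
The matrix determinant lemma gives
$$\sum_ta_t\,x_t^\top A_{t+1}^{-1}x_t\le\kappa\log\det A_{T+1}\le2\kappa d\log T.\tag{8}$$
Sum the recursion, using (7) and $\Phi_1\le1$. The left side of the claim is at most $1+4\kappa\log T+32\kappa d\log^2T\le\Gamma$. ∎

*Proof of Proposition 2.* For the randomized rule, put $g_t=c-\hat y_t$ and let $\pi_t$ be the acceptance probability. The conditional expected loss in round $t$ is
$$\pi_t(g_t-\rho_t)_++(1-\pi_t)(\rho_t-g_t)_+.$$
The first term is at most $\gamma+\pi_t|\rho_t|\le2\gamma+\pi_t\rho_t^2/(4\gamma)$. The second vanishes unless $g_t>\gamma$, in which case it is at most $\rho_t^2/(4g_t)=\pi_t\rho_t^2/(4\gamma)$. By Lemma 4,
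$$\mathbb ER_T\le2\gamma T+\frac1{2\gamma}\,\mathbb E\sum_ta_t\rho_t^2\le2\gamma T+\frac{2\Gamma+12}{2\gamma}=O(\sqrt{\Gamma T}).$$

For the deterministic rule, work on the event of Lemma 4. There $|\rho_t|\le|e_t|\le\sqrt{\Gamma x_t^\top A_t^{-1}x_t}$. So a rejection costs nothing, and an acceptance costs at most twice this bound. Since $A_{t+1}\preceq2A_t$, Cauchy–Schwarz and (8) give $R_T=O(\sqrt{\Gamma T\kappa d\log T})$. The complementary event adds at most $6$ to the expectation. ∎

### D.2 Algorithm 2

Let $\mathcal E=\{\bar\beta+Qu:\|u\|_2\le1\}$ be the current ellipsoid. Within a phase, write $\beta^*=\bar\beta+Qu^*$ and $e_t=\bar x_t^\top(u^*-u_t)$. Then $x_t^\top\beta^*=\hat z_t+\sigma_te_t$.

**Lemma 5 (Midpoint Prediction).** *Every round of a phase satisfies*
$$|\rho_t|\le D\rho_te_t+w_t\qquad\text{and}\qquad w_t|e_t|\le2\rho_te_t+2w_t/D.$$

*Proof.* If $|e_t|\ge1/D$, monotonicity of $\mu$ gives $\rho_te_t=|\rho_t||e_t|$ and $|\rho_t|\ge w_t/2$. Both claims follow.

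If $|e_t|<1/D$, monotonicity gives $|\rho_t|\le w_t/2$, and so $\rho_te_t\ge-w_t/(2D)$. The two right-hand sides are then at least $w_t/2$ and $w_t/D$, respectively, which suffices. ∎

*Proof of Theorem 4.* Let $\tilde e_t$ be $e_t$ clipped to $[-2,2]$, and let it be zero on skipped rounds. The maximal Azuma inequality shows that, with probability at least $1-2/T$, all partial sums of $\epsilon_t\tilde e_t$ have absolute value at most $\sqrt{8m\log T}$. Assume this event and (7).

We prove by induction over phases that $\mathcal E$ contains the ball $\mathcal B$ of radius $1/(DT)$ around $\beta^*$. This holds initially. Suppose that it holds in the current phase. Then $\|u^*\|_2\le1$ and $\tilde e_t=e_t$. All sums below run over this phase.

*Error within a phase.* The update in Step 3 gives
$$\|u_{\rm new}-u^*\|_2^2\le\|u_t-u^*\|_2^2-\frac2{\sqrt m}(y_t-\hat y_t)e_t+\frac{(y_t-\hat y_t)^2}m.$$
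Summing and removing the noise terms, we get
$$\sum_t\rho_te_t\le\frac{\sqrt m}2(1+16\log T)+2\sqrt{8m\log T}\le\Lambda.\tag{9}$$
Since $w_t\le2$, we always have $S\le D\Lambda+2$. The first inequality of Lemma 5 therefore gives
$$\sum_t|\rho_t|\le2D\Lambda+2.\tag{10}$$

*A completed phase gives a slab.* When the phase ends, $S\ge D\Lambda$. The second inequality of Lemma 5 and (9) give $\sum_tw_t|e_t|\le4S/D$.

Take any $\beta=\bar\beta+Qu\in\mathcal B$. Since $\sigma_t\ge1/T$,
$$|\bar x_t^\top(u-u^*)|=\frac{|x_t^\top(\beta-\beta^*)|}{\sigma_t}\le\frac1D.$$
By the eigenvector equation and the definition of $g$,
$$\lambda\,|v^\top u-g|=\frac1S\Big|\sum_tw_t(v^\top\bar x_t)\,\bar x_t^\top(u-u_t)\Big|\le\frac5D.$$
The matrix in Step 4 has trace one, so $\lambda\ge1/d$. Hence $|v^\top u-g|\le5d/D=1/(4\sqrt d)$.

In the updated coordinates, $\beta$ has squared norm
$$16(v^\top u-g)^2+\frac{d-1}d\,\|(I-vv^\top)u\|_2^2\le\frac1d+\frac{d-1}d=1.$$
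So the new ellipsoid contains $\mathcal B$, which completes the induction.

*Number of phases.* Each update multiplies the volume of $\mathcal E$ by
$$\frac14\Big(\frac d{d-1}\Big)^{(d-1)/2}\le\frac{\sqrt e}4<\frac12.$$
The first ellipsoid is a ball of radius $2$, and every ellipsoid contains $\mathcal B$. So at most $d\log_2(2DT)$ phases are completed.

On a skipped round, $|x_t^\top\beta^*-\hat z_t|\le2\sigma_t$, and so $|\rho_t|\le3\sigma_t\le3/T$. Together with (10), the total error is at most
$$(2D\Lambda+2)\big(1+d\log_2(2DT)\big)+3=O\big(d^{5/2}\sqrt m\log^2T\big).\qquad∎$$

*Proof of Theorem 5.* If $\alpha>1/4$, the claim follows from $R_T\le2T$. Otherwise $m=\lceil2\alpha T\rceil$. Let $b_t$ indicate an exploration round. The loss in round $t$ is at most $2b_t+|\rho_t|$. The coin $b_t$ is independent of $\rho_t$, so
$$\mathbb ER_T\le2\alpha T+\frac1\alpha\,\mathbb E\sum_tb_t|\rho_t|.$$
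By Chernoff's bound, there are more than $m$ exploration rounds with probability at most $e^{-\alpha T/3}=O(1/T)$. Theorem 4 applies to the first $m$ exploration rounds. Therefore
$$\mathbb ER_T\le2\alpha T+O\big(d^{5/2}\sqrt{T/\alpha}\,\log^2T\big)=O\big(d^{5/3}T^{2/3}\log^2T\big).\qquad∎$$
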